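# The Cost of Shared Atoms in Deductive ASPIC$^\ominus$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preferred semantics of Deductive ASPIC$^\ominus$ satisfies non-interference: two argumentation systems without common atoms can be evaluated separately. We determine how far this extends to systems with $k$ common atoms, by counting the bits that their owners must exchange. We consider finite propositional systems whose defeasible rules are equally preferred. With one shared atom, a single message of 43,012 bits suffices, however large the systems are. With two shared atoms, every deterministic protocol for skeptical acceptance needs more than $2^{914}$ bits in the worst case. In general, the cost is triple exponential in $k2^k\pm O(2^k)$. It drops by one exponential for credulous acceptance, and by two in the absence of undercuts. We also prove that credulous and skeptical acceptance are $\Sigma_3^p$-complete and $\Pi_4^p$-complete, respectively, and that the grounded semantics proposed for Deductive ASPIC$^\ominus$ violates non-interference.

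## 1. Introduction

Formal argumentation draws conclusions from conflicting information by comparing arguments with their counterarguments [1]. In the ASPIC family [2], arguments are built from strict and defeasible rules. A rebuttal disputes a conclusion, while an undercut disputes the use of a rule.

Such formalisms are commonly assessed by five rationality postulates. Closure and two forms of consistency concern a single system [3]. Non-interference and crash-resistance concern the union of two systems that have no atom in common [4]. Cramer and Friese [5] introduced Deductive ASPIC$^\ominus$ to obtain all five under preferred semantics, with undercuts and without restricting rebuttals.

Knowledge bases that are worth combining usually overlap. One would therefore like a stronger form of non-interference, in which a small common vocabulary permits only a small influence. To measure influence, we give the two systems to different agents and ask how much they must communicate to evaluate a query in the second agent's language. Non-interference says that no communication is needed when no atom is shared. In classical logic, $2^k$ bits suffice for $k$ shared atoms.

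This paper answers the question for finite propositional systems with equally preferred defeasible rules. A usable bound survives for exactly one shared atom, where less than six kilobytes always suffice. With two shared atoms, the agents may have to exchange about one bit per rule, up to systems with $2^{914}$ rules. For general $k$, the worst-case cost of skeptical acceptance is
$$2^{2^{2^{\,k2^k\pm O(2^k)}}}$$
bits. The upper bound uses one deterministic message. The lower bound holds for arbitrary randomized dialogues.

Section 2 discusses earlier work, and Section 3 explains where the exponentials come from. Section 4 describes preferred extensions in terms of sets of rules. Section 5 proves the communication bounds and the complexity results. Section 6 answers a question of [5] about grounded semantics. Sections 7 and 8 give open problems and conclusions.

## 2. Related Work

Wu and Podlaszewski [6] obtain non-interference by deleting inconsistent arguments. Heyninck and Straßer obtain it through gen-rebuttals [7], and they relate an undercut-free fragment of ASPIC+ to maximal consistent sets of rules [8]. Our Proposition 1 is a description of that kind which includes undercuts. The non-interference results of these papers, like that of [5], assume disjoint vocabularies.

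Reasoning across a shared vocabulary has been studied for classical theories by Amir and McIlraith [9], and for nonmonotonic theories by Amir [10]. Baroni et al. [11] describe parts of abstract frameworks by their input/output behavior. There are splitting theorems for default logic [12], assumption-based argumentation [13], and frameworks with collective attacks and supports [14]. Here both systems may read and derive arbitrary formulas over the shared atoms, and our lower bounds apply to every method of decomposition.

Several of our ideas have precedents in the study of treewidth. Paying one exponential per quantifier alternation is familiar from quantified constraints [15]. Recording the types of larger admissible sets is used for preferred semantics in [16]. The order of derivations causes a factorial cost for normal logic programs [17]. Completeness for $\Sigma_3^p$ and $\Pi_4^p$ is known for the preferred semantics of autoepistemic logic [18]. From communication complexity we use covers by rectangles [19] and the bounds for set disjointness [19, 20].

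We know of no earlier bounds on the influence that passes through shared atoms in Deductive ASPIC$^\ominus$.

## 3. Conceptual Motivation

It is not enough for an agent to report its own conclusions. Suppose that the first agent has the single rule "$\Rightarrow v$ unless $v$". This rule undercuts itself, so the agent concludes only tautologies. Suppose that the second agent has "$\Rightarrow s$ unless $u$" and "$v\Rightarrow u$". On its own it accepts $s$. In the union, $s$ has an attacker against which it cannot be defended. A message must therefore describe potential attacks as well.

Three observations explain how large this description can be.

First, the agents may build an attacker together, taking turns to exclude valuations of the shared atoms. The construction can be made to succeed only if both follow the same order. With $m=2^k$ valuations, this gives about $m!$ distinguishable ways to cooperate.

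Second, attempts that contradict each other cannot be pooled. An argument combining them is inconsistent, and a strict argument gen-rebuts it. This is the mechanism that protects non-interference. It also means that an agent's commitments can leave an arbitrary *set* of orders available to an attacker. Whether the commitments of the two agents can be defended together depends on whether their sets meet. Listing the sets that an agent can realize costs another exponential.

Third, a preferred extension must be maximal. It therefore matters which further commitments remain available after a given one. This costs one more exponential.

## 4. Deductive ASPIC$^\ominus$

### 4.1. Syntax

We use the following case of the framework of [5]. An *argumentation system* (AS) consists of a finite satisfiable set $AX$ of propositional axioms, a finite set $R$ of defeasible rules $\phi_1,\dots,\phi_h\Rightarrow\psi$, and a partial function $n$ that names rules by formulas. We call $\psi$ the *head* of the rule. We append "unless $\chi$" to a rule whose name is $\neg\chi$. All defeasible rules are equally preferred.

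The strict rules are the axioms and all classically valid inferences. Arguments are finite derivations, and $DR(a)$ is the set of defeasible rules used in $a$. The argument $a$ is *strict* if $DR(a)=\emptyset$, and *defeasible* otherwise. All defeasible arguments are equally strong, and strict arguments are stronger.

An argument $a$ *undercuts* $b$ if, for some $r\in DR(b)$, one of $n(r)$ and the conclusion of $a$ is the negation of the other. It *gen-rebuts* $b$ if $b$ is defeasible and $a$ concludes $\neg\bigwedge\Gamma$ for a set $\Gamma$ of conclusions of sub-arguments of $b$. Under our preferences, each of these attacks is a *defeat*. A pair $(S,c)$ is a *support* if $c$ arises by applying a strict rule to the arguments in $S$.

### 4.2. Semantics

A labeling assigns IN, OUT or UNDEC to each argument. We recall Definitions 2 and 3 of [5].

An argument $a$ is *legally IN* if its defeaters are all OUT and every support $(S,c)$ in which $a$ is a weakest member of $S$ satisfies one of the following:

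- $c$ is IN;
- $c$ is UNDEC and another member of $S$ is not IN;
- $c$ is OUT and, among the other members of $S$, one is OUT or two are UNDEC.

An argument $a$ is *legally OUT* if an IN argument defeats it, or if there are supports $(S_0,b_0),\dots,(S_h,b_h)$ such that:

- $a$ is a weakest member of $S_0$, and $b_{i-1}\in S_i$ for $i>0$;
- all remaining members of these sets are IN;
- all $b_i$ are OUT, and an IN argument defeats $b_h$.

A labeling is *admissible* if all strict arguments are IN, every IN argument is legally IN, and exactly the legally OUT arguments are OUT. The *preferred extensions* are the maximal sets of IN arguments of admissible labelings. A formula is *credulously accepted* if some preferred extension contains an argument for it, and *skeptically accepted* if every preferred extension does.

### 4.3. Preferred extensions as sets of rules

For $X\subseteq R$, let $Th(X)$ be the set of classical consequences of $AX$ and the heads of $X$. We say that $X$ *entails* these formulas. Put $Arg(X)=\{a\mid DR(a)\subseteq X\}$.

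**Definition 1.** Let $X,Y,D\subseteq R$.

- $X$ is *founded* if it has an enumeration in which the antecedents of each rule are entailed by the earlier rules.
- $X$ is a *position* if it is founded and $Th(X)$ is consistent.
- $X$ *undercuts* $Y$ if it entails $\neg n(r)$ for some $r\in Y$.
- A *threat* to $D$ is a position $B\supseteq D$ that undercuts $D$ and is not undercut by $D$.
- $D$ is *defensible* if it is a position, does not undercut itself, and has no threat.

By induction on $a$, the set $DR(a)$ is founded and entails the conclusions of all sub-arguments of $a$. Conversely, if a founded set $X$ entails $\phi$, there is an argument $a$ for $\phi$ with $DR(a)=X$. To obtain it, construct an argument ending in each rule of $X$ in turn, and combine all of these with the axioms in one strict step. We use both facts below.

**Proposition 1.** *The preferred extensions are the sets $Arg(D)$ for which $D$ is a maximal defensible set. The set of conclusions of $Arg(D)$ is $Th(D)$.*

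*Proof.* We begin with an observation. Consider a labeling whose IN arguments lie in $Arg(D)$ and do not defeat one another. Then:

$(*)$ If $a$ is legally OUT, then $D\cup DR(a)$ is inconsistent or an IN argument undercuts $a$.

Indeed, an IN argument defeats some $b$ whose defeasible rules come from $a$ and from IN arguments. If this defeat is a gen-rebuttal, then $D\cup DR(a)$ is inconsistent. If it is an undercut, the affected rule occurs in no IN argument, so it occurs in $a$.

Now let $D$ be defensible. Label $Arg(D)$ as IN. Label $b$ as OUT if $D\cup DR(b)$ is inconsistent or $D$ undercuts $DR(b)$. No argument receives both labels. Label the remaining arguments UNDEC.

Every defeater $b$ of an IN argument is OUT. For a gen-rebuttal, $D\cup DR(b)$ is inconsistent. For an undercut, $D\cup DR(b)$ would otherwise be a threat. In particular, $(*)$ applies, so every legally OUT argument is OUT. Conversely, every OUT argument $b$ is defeated by an IN argument, either by an undercut or by a gen-rebuttal on the heads of $DR(b)$.

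Consider a support $(S,c)$ in which $c$ is not IN. Some member of $S$ is then not IN. The support condition could only fail if $c$ is OUT and there is exactly one such member $b$. In that case $D\cup DR(c)=D\cup DR(b)$. Since $D$ does not undercut itself, $b$ is OUT. Hence the labeling is admissible.

For the other direction, take an admissible labeling and let $D$ be the set of rules used in its IN arguments. If all members of a supporting set are IN, the condition for a weakest member makes the supported argument IN. As $D$ is finite, some IN argument $a^*$ therefore has $DR(a^*)=D$. Thus $D$ is founded. It is consistent, since otherwise a strict argument would gen-rebut $a^*$.

Let $B\supseteq D$ be a position that undercuts $D$. Choose an argument $b$ with $DR(b)=B$ that undercuts $a^*$. Then $b$ is OUT, so by $(*)$ an IN argument undercuts $b$. Consequently $B$ is not a threat. Moreover $B\ne D$, since otherwise that IN argument would undercut $a^*$. Hence $D$ is defensible.

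We have shown that $Arg(D)$ is the IN set of an admissible labeling for each defensible $D$, and that every admissible IN set lies in such a set. For founded sets, $Arg(D)\subseteq Arg(D')$ holds iff $D\subseteq D'$. The claim follows. ∎

## 5. Shared Atoms

### 5.1. The communication problem

Fix a set $V$ of $k$ shared atoms and two infinite sets $P_1,P_2$ of private atoms, all pairwise disjoint. Let $W$ be the set of the $m=2^k$ valuations of $V$. We identify a valuation with the conjunction of literals that describes it.

Agent $j\in\{1,2\}$ holds a system $AS_j=(AX_j,R_j,n_j)$ over $V\cup P_j$. We assume that $AX_1\cup AX_2$ is satisfiable and that $R_1\cap R_2=\emptyset$, so that the union $AS_+$ is an AS. A rule known to both agents can be included in two syntactically different forms. For $X\subseteq R_1\cup R_2$, we write $X_j=X\cap R_j$.

Agent 2 must decide whether a formula over $V\cup P_2$ is accepted in $AS_+$. The *outcome* is the family of conclusion sets of the preferred extensions of $AS_+$, each restricted to formulas over $V\cup P_2$. It determines the answers to all such queries.

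The *cost* of a protocol is the worst-case number of bits exchanged. Neither the size of the systems nor the computing power of the agents is bounded. Randomized protocols may err with probability at most $1/3$.

**Theorem 1.** *Consider finite propositional systems with equally preferred defeasible rules.*

1. *For $k=1$, a message of 43,012 bits, depending only on $AS_1$, lets agent 2 determine the outcome.*
2. *For $k=2$, every deterministic protocol for skeptical acceptance costs more than $2^{914}$ bits.*

**Theorem 2.** *For the same class of systems and $k\ge2$, the following bounds on the cost hold, where $m=2^k$ and $N=m!\,2^{O(m)}$.*

| Problem | Lower bound | Upper bound |
|---|---|---|
| Either kind of acceptance, no named rules | $\Omega(m!)$ | $N$ |
| Credulous acceptance | $\Omega\big(2^{m!/4}\big)$ | $2^N$ |
| Skeptical acceptance | $\Omega\big(2^{2^{m!/4}}\big)$ | $2^{2^N}$ |

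*The lower bounds hold for randomized protocols with any number of rounds, even without axioms. Each upper bound is attained by one deterministic message that depends only on $AS_1$. In the last row, this message determines the whole outcome.*

Since $\log_2m!=k2^k-O(2^k)$, the three costs are single, double and triple exponential in $k2^k\pm O(2^k)$. The lower bounds remain valid when other preferences are allowed as well.

We prove the lower bounds first, then the general upper bounds, and finally the bound for one atom.

### 5.2. Lower bounds

Let $k\geq 2$ and fix a linear order on $W$. Let $\Pi$ be the set of enumerations $\pi=(\pi_1,\dots,\pi_m)$ of $W$ with $\pi_{m-1}<\pi_m$. Its size $p=m!/2$ is even. Two distinct members of $\Pi$ first differ at an index at most $m-2$. Let $\mathcal T$ be the family of subsets of $\Pi$ of size $p/2$. For $t\in\mathcal T$, put $t^1=t$ and $t^2=\Pi\setminus t$.

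Agent $j$ uses private atoms $x^j_t$ for $t\in\mathcal T$, atoms $y^j_\pi,z^j_\pi$ for $\pi\in\Pi$, and atoms $u^j,s^j$. For a set $I$ of indices, $x^j[I]$ denotes the conjunction of literals that makes $x^j_i$ true for $i\in I$ and false for all other indices. We define $y^j[I]$ and $z^j[I]$ in the same way.

**Definition 2.** Given a family $\mathcal F_j$ of subsets of $\mathcal T$, the system $AS_j(\mathcal F_j)$ has no axioms and the following rules:

$$
\begin{array}{lll}
(1)&\Rightarrow x^j[F]&F\in\mathcal F_j,\\[2pt]
(2)&x^j_t\Rightarrow y^j[t^j]\wedge s^j\quad\text{unless }u^j&t\in\mathcal T,\\[2pt]
(3)&y^j_\pi\Rightarrow z^j[\{\pi\}]\quad\text{unless }z^j_\pi&\pi\in\Pi,\\[2pt]
(4)&z^j_\pi,\neg\pi_1,\dots,\neg\pi_{i-1}\Rightarrow\neg\pi_i\qquad&\pi\in\Pi,\ 1\le i<m,\ i\equiv j \pmod 2,\\[2pt]
(5)&w\Rightarrow u^j&w\in W.
\end{array}
$$

For each agent, a position of the union contains at most one rule of each of the kinds (1), (2) and (3), because two such rules of the same kind have contradictory heads.

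Shared atoms occur in heads only in rules (4). Apart from these, heads belonging to different kinds or agents have disjoint atoms. In a consistent set, an antecedent can therefore be obtained only from the heads that use its own group of atoms. Thus, for each agent:

- rule (2) for $t$ requires a rule (1) with $t\in F$;
- rule (3) for $\pi$ requires a rule (2) with $\pi\in t^j$;
- a rule (4) for $\pi$ requires rule (3) for $\pi$.

Call $w$ *excluded* if $\neg w$ is the head of a rule in the position. The position entails $\neg w$ iff $w$ is excluded. It can contain a rule (5) only if $m-1$ valuations are excluded.

We first show that an undercut of a rule (2) needs both agents to follow the same order.

**Proposition 2.** *A position that entails $u^1$ or $u^2$ contains both agents' rules (3) for the same $\pi$. Conversely, a position consisting of rules (1)–(3) and containing such a pair extends to a position that entails both $u^1$ and $u^2$.*

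*Proof.* To entail $u^j$, a position must exclude $m-1\ge3$ valuations. If agent 1 contributes no rule (3), nothing is excluded. If agent 2 contributes none, at most one valuation is excluded.

Suppose that the agents contribute rules (3) for different enumerations, which first differ at $i\le m-2$. Let $\pi$ be the enumeration of the agent $j\equiv i\pmod 2$, and let $\rho$ be the other one. We show by induction along a founding enumeration that only $\pi_1,\dots,\pi_i$ can be excluded.

A rule (4) with index at most $i$ excludes one of these valuations. A later rule of agent $j$ needs $\neg\pi_{i+1}$. A later rule of the other agent needs $\neg\rho_i$. Neither $\pi_{i+1}$ nor $\rho_i$ lies in $\{\pi_1,\dots,\pi_i\}$, so neither rule can be applied. Thus at most $m-2$ valuations are excluded, which proves the first claim.

For the converse, add the rules (4) for $\pi$ in the order $i=1,\dots,m-1$. Then add both rules (5) for $w=\pi_m$. The result is founded, and it is consistent because $\pi_m$ satisfies all shared heads. ∎

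Next we determine when $s^2$ is accepted.

**Proposition 3.** *Suppose that $\mathcal F_1$ and $\mathcal F_2$ are non-empty and that each of their members has at least two elements. In the union of $AS_1(\mathcal F_1)$ and $AS_2(\mathcal F_2)$:*

- *$s^2$ is credulously accepted iff $F_1\cap F_2\ne\emptyset$ for some $F_1\in\mathcal F_1$ and $F_2\in\mathcal F_2$;*
- *$s^2$ is skeptically accepted iff this holds for all such $F_1,F_2$.*

*Proof.* Every rule (3) undercuts itself. A defensible set therefore contains no rule (3), and hence no rule (4) or (5). Let $D$ be a position consisting of rules (1) and (2). It undercuts no rule. If it contains no rule (2), it has no named rule and is defensible.

Otherwise, we claim that $D$ is defensible iff it contains both agents' rules (2) for the same $t$.

If it does, a threat would entail $u^1$ or $u^2$. By Proposition 2, the threat would contain both rules (3) for some $\pi$. Since it contains $D$, this requires $\pi\in t\cap(\Pi\setminus t)$, which is impossible.

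If it does not, the assumptions on the families let us extend $D$ by rules (1) and (2) to a position in which agent 1 uses $t$ and agent 2 uses $t'\ne t$. These sets have the same size, so there is $\pi\in t\setminus t'$. Add both rules (3) for $\pi$. Proposition 2 now gives a threat to $D$.

It follows that each maximal defensible set contains rules (1) for some pair $F_1,F_2$, and that every pair occurs. If $F_1\cap F_2=\emptyset$, the set contains nothing else and does not entail $s^2$. Otherwise it also contains both rules (2) for some $t\in F_1\cap F_2$, and it entails $s^2$. Proposition 1 completes the proof. ∎

In *set disjointness*, the agents hold subsets $A_1,A_2$ of an $h$-element universe and must decide whether these meet. This requires at least $h$ bits deterministically [19], and $\Omega(h)$ bits with randomization [20].

*Proof of the lower bounds in Theorems 1 and 2.* Put $T=|\mathcal T|=\binom p{p/2}$. This number is even. Since $p\ge12$, we have $T\ge2^p/(p+1)\ge2^{p/2+1}$.

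For skeptical acceptance, take as universe the subsets of $\mathcal T$ of size $T/2$. Reserve one element for each agent, and add it to that agent's input to make the input non-empty. Put
$$\mathcal F_1=A_1,\qquad \mathcal F_2=\{\mathcal T\setminus G\mid G\in A_2\}.$$
For sets of size $T/2$, we have $F\cap(\mathcal T\setminus G)=\emptyset$ iff $F=G$. By Proposition 3, $s^2$ is skeptically accepted iff $A_1\cap A_2=\emptyset$. We have embedded disjointness on $\binom T{T/2}-2$ elements, and
$$\binom T{T/2}\ge2^{T/2}\ge2^{2^{m!/4}}.$$
For $k=2$, we have $p=12$ and $T=924$, so
$$\binom{924}{462}-2\ge\frac{2^{924}}{925}-2>2^{914}.$$

For credulous acceptance, take $\mathcal T$ as universe, reserve two elements for each agent in the same way, and put $\mathcal F_j=\{A_j\}$. Proposition 3 embeds disjointness on $T-4$ elements.

For systems without names, take $\Pi$ as universe. Give agent $j$ the rules (4) and (5), together with $\Rightarrow z^j[\{\pi\}]$ for each $\pi\in A_j$. Give agent 2 also the rule $\Rightarrow\neg u^2$. Every position is now defensible. The proof of Proposition 2 shows that some position entails $u^2$ iff $A_1$ meets $A_2$. If they meet, then $u^2$ is credulously accepted and $\neg u^2$ is not skeptically accepted. If they are disjoint, every maximal position contains $\Rightarrow\neg u^2$, so both answers are reversed. ∎

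The obstruction already appears in systems of ordinary size. For $k=2$, each agent has at most $924+12+24+4=964$ rules of kinds (2)–(5). Restricting the universe in the skeptical reduction gives the following.

**Corollary 1.** *For $k=2$ and every $h\le2^{914}$, deterministic protocols for skeptical acceptance need at least $h$ bits on systems with at most $h+965$ defeasible rules each.*

### 5.3. Upper bounds

For $X\subseteq R_j$, let $Mod(X)$ be the set of valuations of $V\cup P_j$ that satisfy $AX_j$ and the heads of $X$. The *shadow* $sh(X)\subseteq W$ consists of their restrictions to $V$. For $U\subseteq W$, write $X\models_U\phi$ if $\phi$ holds in every member of $Mod(X)$ whose restriction lies in $U$. This relation is preserved when $U$ shrinks.

**Lemma 1.** *Let $X\subseteq R_1\cup R_2$, and let $U=sh(X_1)\cap sh(X_2)$ be its common shadow. Then $X$ is consistent iff $U\ne\emptyset$. A formula $\phi$ over $V\cup P_j$ belongs to $Th(X)$ iff $X_j\models_U\phi$.*

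*Proof.* A member of $Mod(X_j)$ extends to a model of $Th(X)$ exactly when its restriction to $V$ belongs to the other shadow. ∎

Foundedness depends also on the order in which valuations leave the common shadow. We record this order as follows.

**Definition 3.** A *transcript* is a sequence of distinct members of $W$, each marked 1 or 2. A set $X\subseteq R_j$ *follows* a transcript if its rules can be inserted into the sequence so that both conditions below hold. At each place, $X'$ denotes the set of earlier rules, and $U'$ denotes $W$ minus the earlier valuations.

- At a rule, $X'\models_{U'}\phi$ for each antecedent $\phi$.
- At a valuation $w$ marked $j$, we have $w\notin sh(X')$.

The number of transcripts is $\sum_{i=0}^m2^i\,m!/(m-i)!\le3\cdot2^m m!$.

**Proposition 4.** *A set $X$ is founded in $AS_+$ iff $X_1$ and $X_2$ follow a common transcript.*

*Proof.* Take a founding enumeration. At its start and after each rule, insert the valuations that are outside the current common shadow and have not yet been listed. Mark each with an agent whose shadow lacks it. At every rule, $U'$ is then the common shadow of the earlier rules. By Lemma 1, both parts follow the resulting transcript.

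Conversely, merge the two insertions along their common transcript. Shadows only shrink as rules are added. At every place, the common shadow of the earlier rules is therefore contained in $U'$. By Lemma 1, the merged sequence of rules is a founding enumeration. ∎

To turn this into a message, consider statements about data held by the two agents. The data of agent $j$ include $AS_j$ and the parts $X_j$ of any rule sets under discussion. A statement has *width at most $d$* if it is equivalent to
$$\bigvee_{i=1}^d(\alpha_i\wedge\beta_i),$$
where the $\alpha_i$ are fixed conditions on agent 1's data and the $\beta_i$ are fixed conditions on agent 2's data. Agent 2 can decide such a statement from the $d$ truth values of the $\alpha_i$.

**Lemma 2.** *Width bounds add under disjunction and multiply under conjunction. Existential quantification over a set of rules does not increase width. The negation of a statement of width $d$ has width at most $2^d$.*

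*Proof.* The first claim follows from distributivity. For the second, $\exists X\,(\alpha_i(X_1)\wedge\beta_i(X_2))$ is equivalent to $(\exists X_1\,\alpha_i)\wedge(\exists X_2\,\beta_i)$. For the third, use one disjunct for each $I\subseteq\{1,\dots,d\}$. It states that exactly the $\alpha_i$ with $i\in I$ hold, and that no $\beta_i$ with $i\in I$ holds. ∎

*Proof of the upper bounds in Theorem 2.* Consider the statements "$X$ is consistent", "$X$ undercuts $Y$", "$X$ entails the query", "$X\subseteq Y$" and "$X\subsetneq Y$". Fix the two shadows of $X$, in one of at most $4^m$ ways. By Lemma 1, each statement becomes a Boolean combination of one condition for each agent. Each statement and its negation therefore have width at most $4^{m+1}$.

By Proposition 4, "$X$ is founded" has width at most $3\cdot2^m m!$. For a suitable $N=m!\,2^{O(m)}$, Lemma 2 gives these bounds in turn:

1. "$D$ is a position" and "$D$ has a threat" have width at most $N$.
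2. "$D$ is defensible" has width at most $2^N$. So do "$D$ has a defensible proper superset" and "some defensible set entails the query".
3. "$D$ is a maximal defensible set" has width at most $2^{2^N}$.

Item 2 gives the credulous bound, since every defensible set extends to a maximal one.

For the outcome, treat a set $\Theta$ of formulas as part of agent 2's data. The statement "$\Theta$ is the restriction of $Th(D)$ to $V\cup P_2$" has width at most $2^m$, because it depends on agent 1 only through $sh(D_1)$. Combine it with item 3 and quantify over $D$. After adjusting $N$, the statement "$\Theta$ belongs to the outcome" has width at most $2^{2^N}$. The corresponding message does not depend on $\Theta$, so it determines the outcome.

Without names, the defensible sets are the positions. A position $D$ fails to be maximal iff there is a rule outside $D$ whose antecedents $D$ entails and whose negated head $D$ does not entail. To see necessity, take the first rule outside $D$ in a founding enumeration of a larger position. Once the shadows of $D$ are fixed, this is a disjunction of one condition for each agent. Maximality thus contributes only a factor $2^{O(m)}$, and a message of $N$ bits determines the outcome. ∎

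### 5.4. One shared atom

Let $V=\{v\}$, and let $\ell$ range over $v$ and $\neg v$. Write $AS_j^\ell$ for $AS_j$ with the additional axiom $\ell$. If its axioms are unsatisfiable, it has no positions.

Call $X\subseteq R_j$ *neutral* if $sh(X)=W$. Call a set of rules of $AS_+$ neutral if both its parts are. We say that $X\subseteq R_j$ *produces* $\ell$ if it contains a position of $AS_j$ that entails $\ell$ in $AS_j$.

By Lemma 1, a position of $AS_+$ is either neutral or entails exactly one literal $\ell$. Its consequences in agent $j$'s language are those of its $j$-th part, computed in $AS_j$ in the first case and in $AS_j^\ell$ in the second. Subsets of neutral sets are neutral. Hence a neutral set is a position iff each part is a position of its own system.

We first treat the positions that decide $v$.

**Proposition 5.** *A set $D$ is a position of $AS_+$ entailing $\ell$ iff each $D_j$ is a position of $AS_j^\ell$ and at least one $D_j$ produces $\ell$. Such a position is defensible, or maximal defensible, iff each $D_j$ has that property in $AS_j^\ell$.*

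*Proof.* Let $D$ be a position entailing $\ell$, and take a founding enumeration. The common shadow of each prefix contains $\ell$. Thus each $D_j$ is a position of $AS_j^\ell$. Consider the shortest prefix that entails $\ell$, which may be empty. All shorter prefixes are neutral, so its parts are positions of $AS_1$ and $AS_2$. One of their shadows is $\{\ell\}$, and the corresponding $D_j$ produces $\ell$.

Conversely, enumerate first the position that witnesses the production of $\ell$. The remaining rules of both parts can then be applied in their given orders. The union is consistent because both shadows contain $\ell$.

It follows that the positions containing $D$ are exactly the unions of positions $B_j\supseteq D_j$ of $AS_j^\ell$. Among these sets, undercuts of rules in $R_j$ depend only on the $j$-th part. In particular, $D$ undercuts itself iff one of its parts does. Suppose that it does not. A threat $B$ that undercuts $D_j$ gives the threat $B_j$ in $AS_j^\ell$, and a threat $B_j$ in $AS_j^\ell$ gives the threat $B_j\cup D_{3-j}$. This proves the claim about defensibility. Applying it to the supersets of $D$ proves the claim about maximality. ∎

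The same reordering shows that a position of $AS_j^\ell$ which produces $\ell$ is also a position of $AS_j$, with the same consequences.

Now let $X$ be a neutral position of $AS_j$. Call a superset of $X$ *open* if $X$ does not undercut it in $AS_j$. The *type* of $X$ is the pair $(E(X),H(X))$, where

- $\ell\in E(X)$ iff some open position of $AS_j$ entails $\ell$;
- $\ell\in H(X)$ iff some open position of $AS_j^\ell$ undercuts $X$ in $AS_j^\ell$.

Types $(E,H)$ and $(E',H')$ are *compatible* if $E\cap H'=E'\cap H=\emptyset$.

**Proposition 6.** *A neutral position $D$ is defensible iff each $D_j$ is defensible in $AS_j$ and the two types are compatible.*

*Proof.* Again $D$ undercuts itself iff one of its parts does, so assume that it does not. A threat $B_j$ to $D_j$ in $AS_j$ gives the threat $B_j\cup D_{3-j}$, which is consistent because $D_{3-j}$ is neutral. If $\ell\in E(D_{3-j})\cap H(D_j)$, the union of the two witnesses is a threat by Proposition 5.

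Conversely, let $B$ be a threat that undercuts $D_j$. Both its parts are open. If $B$ is neutral, then $B_j$ is a threat in $AS_j$. Otherwise $B$ entails some $\ell$. If $B_j$ produces $\ell$, it is again a threat in $AS_j$. If not, $B_{3-j}$ produces $\ell$, and $\ell\in E(D_{3-j})\cap H(D_j)$. ∎

*Proof of Theorem 1(1).* Under componentwise inclusion, the 16 types form the lattice of subsets of a four-element set. This lattice has 168 upward closed subsets (the fourth Dedekind number). For a neutral set $X$ that is defensible in $AS_j$, define its *record* to consist of:

1. its type;
2. the upward closure of the types of its proper supersets that are neutral and defensible in $AS_j$;
3. for each $\ell$, whether it has a superset that is defensible in $AS_j^\ell$, and whether it has such a superset that produces $\ell$.

There are at most $16\cdot168\cdot16=43{,}008$ records.

The records of $D_1$ and $D_2$ determine whether their union $D$ is maximal defensible. By Proposition 6, item 1 decides defensibility. Compatibility is preserved when types shrink. Hence $D$ has a neutral defensible proper superset iff one can choose a compatible pair from items 1 and 2 of the two records, using item 2 at least once. By Proposition 5, item 3 decides whether $D$ has a defensible superset that entails $v$ or $\neg v$.

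Agent 1 sends one bit for each possible record, stating whether it occurs in $AS_1$. For each $\ell$, it sends two further bits: whether $AS_1^\ell$ has a maximal defensible set, and whether it has one that produces $\ell$. The total is 43,012 bits.

For each $X\subseteq R_2$, the first part of the message tells agent 2 whether $X$ is the second part of a neutral maximal defensible set. By Proposition 5, the last four bits tell it whether $X$ is the second part of a maximal defensible set entailing $\ell$. In both cases, agent 2 can compute the restricted conclusions. It therefore obtains the outcome. ∎

### 5.5. Computational complexity

The alternation between defense and maximality also determines the complexity of reasoning in a single system.

**Theorem 3.** *For finite propositional systems with equally preferred defeasible rules, credulous acceptance is $\Sigma_3^p$-complete and skeptical acceptance is $\Pi_4^p$-complete.*

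*Proof.* Being a position and undercutting can be checked in polynomial time with an NP oracle. Defensibility is therefore in $\Pi_2^p$, and maximal defensibility is in $\Pi_3^p$. Proposition 1 gives both upper bounds.

For hardness, take a quantified Boolean formula $\forall\bar x\,\exists\bar y\,\forall\bar z\,\exists\bar e\ \phi$ and a new atom $s$. Use no axioms and the rules

- $\Rightarrow\lambda$, for each literal $\lambda$ over $\bar x$;
- $\Rightarrow s$ unless $\neg\phi$;
- $s\Rightarrow\lambda$, for each literal $\lambda$ over $\bar y$;
- $\Rightarrow\lambda$ unless $\lambda$, for each literal $\lambda$ over $\bar z$.

A defensible set contains no rule of the last kind, and a position without such rules undercuts none of them. The defensible sets without the rule for $s$ are the partial assignments to $\bar x$.

A position with the rule for $s$ and no rule of the last kind describes a partial assignment $\alpha$ to $\bar x,\bar y$. It is defensible iff no extension of $\alpha$ over $\bar x,\bar y,\bar z$ entails $\neg\phi$. Equivalently, every total such extension satisfies $\exists\bar e\,\phi$. This property is preserved when $\alpha$ is extended.

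Thus the maximal defensible sets that do not entail $s$ are exactly the total assignments to $\bar x$ that falsify $\exists\bar y\,\forall\bar z\,\exists\bar e\,\phi$. So $s$ is skeptically accepted iff the quantified formula is true. If $\bar x$ is empty, $s$ is credulously accepted iff the formula is true, which gives $\Sigma_3^p$-hardness. ∎

## 6. Grounded Semantics

Cramer and Friese also define a grounded semantics, without preferences, and leave its non-interference open [5, Sections 6 and 7]. For this semantics, even disjoint systems can influence each other.

We recall the definition. The support condition for being legally IN now applies to every member of a supporting set. A support is *safe* in a labeling $L$ if, along every support chain starting with it, all defeaters of the supported arguments are OUT. An argument $a$ is *forced IN* with respect to $L$ if its defeaters are OUT and each support $(S,b)$ with $a\in S$ and $L(b)\ne\mathrm{IN}$ is safe or satisfies the following condition:

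> Every admissible $L'$ with $L(b)\in\{\mathrm{UNDEC},L'(b)\}$ extends to an admissible $L''$ such that $L''(b)=L'(b)$ and $a$ is legally IN with respect to $L''$.

The *grounded labeling* has the least IN set among the admissible labelings that accept every argument they force IN. By [5, Section 6], it exists and is unique. By the same section, there is an admissible labeling $SIM$ that accepts exactly the strict arguments.

**Proposition 7.** *If an AS contains the rule $\Rightarrow q\wedge\neg q$, its grounded labeling accepts only strict arguments. Consequently, this grounded semantics violates non-interference.*

*Proof.* It suffices to show that $SIM$ forces no defeasible argument $a$ to be IN. Let $b$ repeat the conclusion of $a$ by one strict step. Then $(\{a\},b)$ is a support and $SIM(b)\ne\mathrm{IN}$.

The displayed condition fails for $L'=SIM$, because $a$ can be legally IN only if $b$ is IN. The support is not safe either. Indeed, $b$ and the argument $\Rightarrow q\wedge\neg q$ jointly support an argument for $q\wedge\neg q$. That argument is defeated by a strict argument, which is IN. This proves the first claim.

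The system with the single rule $\Rightarrow s$ has no defeats. All its supports are safe, so its grounded labeling accepts an argument for $s$. Adding the syntactically disjoint rule $\Rightarrow q\wedge\neg q$ removes this conclusion. ∎

## 7. Future Work

We have not optimized the constant for one shared atom. Our upper bounds also assume equal preferences. With other preferences, the agents need a common scale on which to compare their rules, and it remains to determine how the cost depends on the size of that scale.

Our lower bounds let the two systems alternate many times in the construction of one attacker. A classification of the cost by the number of such alternations could identify useful classes of overlapping systems with smaller summaries.

## 8. Conclusion

We have measured how far non-interference extends beyond disjoint vocabularies in Deductive ASPIC$^\ominus$, for finite propositional systems with equally preferred defeasible rules. Under preferred semantics, the influence of one system on another always has a summary whose length depends only on the number $k$ of shared atoms. For one atom, this summary is small. For two atoms, it can need more than $2^{914}$ bits. In general, its optimal length is triple exponential in $k2^k\pm O(2^k)$, and undercuts account for two of the three exponentials. For the grounded semantics of [5], non-interference fails without any shared atom.
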